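\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pe}{p_{err}}

\begin{document}

\title{Asymptotic Capacity of Adaptive Restricted Target Wake Time for Poisson Flows with Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricted Target Wake Time (R-TWT) isolates real-time flows in dedicated service periods, but a fixed schedule leaves many of them unused. We ask how many flows can be served when the schedule adapts to the traffic, and whether random access can serve more. We consider independent Poisson flows of packets or bursts with deadlines, on one collision channel with independent errors. Stations transmit only queued packets, feedback tells errors from collisions, and piggybacked reports and downlink control are free. In the limit of many flows, short packets and vanishing loss, we find the capacity region of dedicated access in closed form. It is attained by postponing every service period until a packet could miss its deadline. We then prove that no protocol, with or without contention, has a larger region if every flow has enough arrivals per deadline. For single-packet arrivals and idle slots as long as busy ones, a mean of $1.402$ arrivals suffices, whereas contention strictly helps identical flows below $1.227$. For identical flows whose bursts have at least two packets, we obtain the exact threshold. For identical flows and idle slots of relative length $\delta\to0$, we determine the least airtime overhead for every deadline up to a factor $1+O(\sqrt\delta)$.
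\end{abstract}

\section{Introduction}

Real-time applications (RTA) need almost every packet to be delivered within a short deadline. Wi-Fi~7 supports them with Restricted Target Wake Time (R-TWT), by which an access point (AP) reserves service periods (SPs) for chosen stations. A flow that has SPs of its own never meets contention. The price is that the AP must reserve airtime before it knows whether the station has anything to send.

Belogaev et al.~\cite{belogaev} quantify this price for Poisson flows. They compute the delay distribution under periodic dedicated SPs and search for the period and duration that admit the most flows. With a $20$\,ms target for the $99.9\%$ delay percentile they obtain about $40$ flows, on a channel whose raw throughput would suffice for $125$. They identify scalability as a weakness of dedicated SPs and suggest adding random access.

The weakness is common to all schedules that are fixed in advance. Suppose a flow gets $\mu$ slots per time unit, each attempt fails with probability $\pe>0$, and the deadline is $D$. By Jensen's inequality, at least a fraction $\pe^{\mu D}$ of its packets is lost. The airtime per flow therefore grows without bound as the loss target goes to zero. This leaves two questions. How many flows can dedicated SPs carry if their times follow the traffic? Can contention carry more?

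Several lines of work touch on these questions. Periodic reservations are modeled in~\cite{khorov}, and periodic wake schedules with approximation guarantees for age of information are constructed in~\cite{wang}. Hou et al.~\cite{hou} find an exact capacity region under deadlines and channel errors, but their arrivals are periodic, so the AP need not discover them. Piggybacking requests on data packets is a standard way to reduce the cost of discovery~\cite{karol}, and Gallager~\cite{gallager} observed that tolerating delay reduces the information needed about arrival times. The protocols in~\cite{ouyang,mohan} infer queue states from channel activity and are analyzed for throughput and mean delay.

Exact results over \emph{all} protocols are rare. For an infinite Poisson population, the capacity of the collision channel is only known to lie between $0.487$ and $0.568$~\cite{mosely,tsybakov}. The closest work to ours is by Molle~\cite{molle}. He considers independent sources that each hold one packet with a given probability, with no deadlines, reports or errors. He finds the capacity when this probability is large, and shows that polling the sources one at a time is optimal when it is at least $1/\sqrt2$. We borrow two of his ideas: a genie that names two participants of every collision, and polling in pairs. In our problem, however, the protocol itself decides how many stations are unknown to the AP, through the times at which it serves their packets. Stations may also signal by staying silent, and failed attempts reveal information. Accounting for these effects without loss is the main task of the proof.

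We know of no earlier exact capacity result for random uplink traffic with deadlines and piggybacked reports. In this paper, we obtain one for the model of Section~\ref{sec:system}, in the limit of many flows and vanishing loss. Take the flows of~\cite{belogaev}, with intensity $\lambda$ and slot duration $S$, and let $a=\lambda D$. The number of flows that dedicated SPs can serve is asymptotically
\begin{equation}
\label{eq:headline}
C=\frac{1}{\lambda S}\left[\frac{1}{1-\pe}+\frac{1}{e^{2a}-ae^{a}-1}\right]^{-1}.
\end{equation}
If $a\ge1.402$, no combination of reservation, polling and random access serves more. Our results also cover heterogeneous flows, bursts and short idle slots. For smaller $a$ we bound the capacity over all protocols, but in general we do not determine it.

Section~\ref{sec:system} defines the protocols and the capacity region. Section~\ref{sec:analysis} states and proves the results. Section~\ref{sec:numerical} evaluates them for the scenario of~\cite{belogaev}, and Section~\ref{sec:conclusion} concludes.

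\section{System model}
\label{sec:system}

We consider $n$ stations with independent uplink flows and initially empty queues. Bursts of flow $i$ arrive as a Poisson process of intensity $\lambda_i$. Burst sizes are independent and identically distributed positive integers with mean $m_i$ and finite variance. A burst consists of a single packet with probability $\beta_i$. The flows of~\cite{belogaev} have $m_i=\beta_i=1$.

A packet is \emph{lost} unless its successful transmission ends within $D_i$ of its arrival. It is discarded from the queue when its age exceeds $D_i$. The \emph{loss ratio} $\varepsilon_i$ is the upper limit, as $t\to\infty$, of the expected number of lost packets among those arriving in $[0,t]$, divided by $\lambda_im_it$.

The AP opens non-overlapping slots. At the start of a slot, each station either stays silent or transmits one of its queued packets. There are three cases:
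\begin{itemize}
\item If nobody transmits, the slot is \emph{idle} and lasts $\delta S$, where $0<\delta\le1$.
\item If one station transmits, the slot lasts $S$. It ends in an \emph{error} with probability $\pe<1$, independently of everything else, and in a \emph{success} otherwise.
\item If several stations transmit, the slot lasts $S$ and ends in a \emph{collision}, which delivers nothing.
\end{itemize}
The value $\delta=1$ describes SPs that are never ended early, as in~\cite{belogaev}. A smaller $\delta$ describes an SP that is released when the station does not answer, or a backoff slot of carrier sensing.

The \emph{public history} consists of a shared random seed, the outcomes of all slots and the contents of all successful frames. A frame may carry any information that its sender had at the start of the slot. A \emph{protocol} chooses the start time of each slot as a function of the public history. It chooses the action of each station as a function of the public history, the station's past arrivals and a private random seed. This covers periodic R-TWT, polling with buffer reports, slotted backoff, splitting algorithms and their combinations. A protocol is \emph{dedicated} if, for every slot, the public history designates one station and all others stay silent.

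Our problem is to find how many flows can be served. Fix finitely many flow classes $c$, each with its own intensity, deadline and burst size distribution. A load vector $(\rho_c)\ge0$ is \emph{achievable} if, with $\lfloor\rho_c/(\lambda_cS)\rfloor$ flows in class $c$, there are protocols for which $\max_i\varepsilon_i\to0$ as $S\to0$. The \emph{capacity region} is the closure of the set of achievable vectors. For a single class we write it as $[0,\rho^*]$, where
\begin{equation}
\frac1{\rho^*}=\frac{m}{1-\pe}+w^*.
\end{equation}
The first term is the airtime needed to transmit a burst, in units of $S$. We call $w^*$ the least \emph{overhead} per burst.

\section{Analytical model}
\label{sec:analysis}

\subsection{Notations and main results}

We omit the flow index when only one flow or class is involved. Table~\ref{tab:notation} lists the main variables. Put $a=\lambda D$ and
\begin{align}
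\varphi&=e^{a}-1-\beta\,(a-1+e^{-a}),\\
\theta&=\delta+\sqrt{\delta^2+\delta}.
\end{align}
Since $\beta\le1$ and $e^{\pm a}\ge1\pm a$, we have
\begin{equation}
\label{eq:phi}
\varphi\ge e^a-a-e^{-a}\ge1-e^{-a}.
\end{equation}
The number $\theta$ is the positive root of
\begin{equation}
\label{eq:theta}
\theta^2=2\delta\theta+\delta .
\end{equation}
For $x\in[0,\infty)^n$, let
\begin{equation}
\label{eq:B}
B(x)=\prod_i(1+x_i)-1-\sum_ix_i\ \ge\ \sum_{i<l}x_ix_l .
\end{equation}

\begin{table}[t]
\centering
\caption{\label{tab:notation}Main variables.}
\begin{tabularx}{\columnwidth}{|l|X|}
\hline
$S$, $\delta S$ & Durations of a busy slot and of an idle slot\\
$\pe$ & Error probability of a lone transmission\\
$\lambda$, $D$ & Burst intensity and deadline of a flow\\
$a$ & Mean number of bursts per deadline, $\lambda D$\\
$m$, $\beta$ & Mean burst size and probability of size one\\
$\varepsilon$ & Loss ratio\\
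$\rho$ & Mean number of bursts of a class per time $S$\\
$w^*$ & Least overhead per burst\\
$h(t)$ & Probability that no burst arrives before the last deadline in the queue\\
$N(t)$ & Number of bursts that found the queue empty\\
$J(t)$ & Sum of the jumps of $h$ at deliveries\\
$v(\sigma)$ & Value of first serving a queue at time $\sigma$\\
$\tau_i$ & Probability that station $i$ transmits in a slot\\
\hline
\end{tabularx}
\end{table}

Our first result holds for systems of any size.

\begin{theorem}
\label{th:bound}
Let $\kappa_1,\dots,\kappa_n\in[0,\frac12]$ satisfy
\begin{equation}
\label{eq:condition}
\sum_i\kappa_i\min(x_i,\varphi_i)\le\delta+\bigl(1-2\max_i\kappa_i\bigr)B(x)
\end{equation}
for all $x\in[0,\infty)^n$. Then every protocol satisfies
\begin{equation}
\label{eq:bound}
\sum_i\lambda_iS\left[\frac{m_i(1-\varepsilon_i)}{1-\pe}+\kappa_i\bigl(e^{-a_i}-2m_i\varepsilon_i\bigr)\right]\le1 .
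\end{equation}
Every dedicated protocol satisfies~\eqref{eq:bound} with $\kappa_i=\delta/\varphi_i$, with no further condition.
\end{theorem}

The second result shows that this bound is attained.

\begin{theorem}
\label{th:capacity}
The capacity region of dedicated protocols is
\begin{equation}
\label{eq:region}
\sum_c\rho_c\left[\frac{m_c}{1-\pe}+\frac{\delta e^{-a_c}}{\varphi_c}\right]\le1 .
\end{equation}
If $\varphi_c\ge\theta$ for every class, then~\eqref{eq:region} is also the capacity region of all protocols.
\end{theorem}

Formula~\eqref{eq:headline} is the case $m=\beta=\delta=1$. The third result treats shorter deadlines.

\begin{theorem}
\label{th:shared}
For a single class, the following hold.
\begin{enumerate}
\item With $B_j=(1+\varphi)^j-1-j\varphi$,
\begin{equation}
\label{eq:lower}
w^*\ge e^{-a}\inf_{j\ge1}\frac{\delta+B_j}{j\varphi+2B_j}.
\end{equation}
\item If $e^a-1<\theta$, then $w^*<\delta e^{-a}/\varphi$. That is, contention strictly increases the capacity.
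\item As $\delta\to0$, uniformly in $a$, $\pe$ and the burst size distribution, $w^*=\bigl(1+O(\sqrt\delta)\bigr)e^{-a}\omega$, where
\begin{equation}
\label{eq:omega}
\omega=\min_{j\ge1}\left[\frac{\delta}{j\varphi}+\frac{(j-1)\varphi}{2}\right].
\end{equation}
\end{enumerate}
Here $j$ ranges over the integers.
\end{theorem}

If $\beta=0$, then $\varphi=e^a-1$, so the conditions of Theorems~\ref{th:capacity} and~\ref{th:shared} are complementary. In that case contention helps a single class if and only if $\lambda D<\ln(1+\theta)$. For $\delta=1$ this reads $1-e^{-a}<1/\sqrt2$, in agreement with the threshold in~\cite{molle}.

\subsection{Balance equation}

While a station has a packet that the AP knows about, it can report new arrivals for free. Overhead arises when a burst finds the queue empty. We first count such bursts. Throughout the analysis, a delivered packet leaves the queue at the \emph{start} of its successful slot.

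Let $r(t)$ be the time left until the deadline of the newest queued packet, with $r(t)=0$ for an empty queue. Put $h(t)=e^{-\lambda r(t)}\in[e^{-a},1]$. A delivery can only increase $h$. Let $J(t)$ be the sum of these increases in $[0,t]$, and let $N(t)$ be the number of bursts in $[0,t]$ that found the queue empty.

\begin{lemma}
\label{lem:balance}
Under any protocol,
\begin{equation}
\E[N(t)-J(t)]=\lambda e^{-a}t+1-\E[h(t)].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Between events, $h$ grows at rate $\lambda h$ if the queue is nonempty, and equals $1$ otherwise. A discard does not change $h$. Arrivals occur at rate $\lambda$ and reset $h$ to $e^{-a}$. Apart from deliveries, the mean drift of $h$ is therefore $\lambda e^{-a}$ for a nonempty queue and $\lambda e^{-a}-\lambda$ for an empty one. The mean drift of $N$ is $0$ and $\lambda$, respectively. Thus $h+N-J$ has constant mean drift $\lambda e^{-a}$, and it starts at $1$.
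\end{IEEEproof}

In view of Lemma~\ref{lem:balance}, finding a nonempty queue is worth $1$ minus the jump of $h$ caused by serving it. For a queue that is nonempty at time $s$, and for $\sigma\ge s$, let the queue evolve without deliveries until $\sigma$, and define
\begin{equation}
v(\sigma)=\begin{cases}
e^{-a}&\text{if a packet is discarded meanwhile},\\
h(\sigma)&\text{else, if it holds one packet at $\sigma$},\\
1&\text{otherwise}.
\end{cases}
\end{equation}
Then $e^{-a}\le v(\sigma)\le1$. For a queue that is empty at $s$, put $v(\sigma)=0$. If a delivery at time $s$ increases $h$ by $y$, then $1-y\le v(s)$, with equality if the oldest packet is delivered.

\begin{lemma}
\label{lem:window}
Let the queue at time $s$ consist of all bursts of the Poisson flow in $(s-D,s]$. Then $\E[v(\sigma)]\le e^{-a}\varphi$ for all $\sigma\ge s$, with equality for $\sigma=s$.
\end{lemma}
\begin{IEEEproof}
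Choose the time unit so that $\lambda=1$ and $D=a$. Consider a queue that has collected the arrivals of the last $d\le a$ time units. It holds a single packet of age $y$ with probability density $\beta e^{-d}$, and then $h=e^{y-a}$. The mean value of serving it at once is therefore $e^{-d}f(d)$, where
\begin{equation*}
f(d)=e^d-1-\beta\bigl(d-e^{-a}(e^d-1)\bigr).
\end{equation*}
Since $f(a)=\varphi$, this proves the equality.

Now let $d=\sigma-s\le a$. A packet is discarded with probability $1-e^{-d}$. Otherwise, the queue at $\sigma$ consists of the Poisson arrivals in $(\sigma-a,\sigma]$. From its mean value $e^{-a}\varphi$ we must subtract the part $e^{-(a-d)}e^{-d}f(d)$ that comes from queues empty at $s$. Hence
\begin{align*}
e^a\,\E[v(\sigma)]&=1-e^{-d}+e^{-d}\bigl(\varphi-f(d)\bigr)\\
&=e^{-d}\Bigl[\varphi+\beta\bigl(d-e^{-a}(e^d-1)\bigr)\Bigr]\\
&\le e^{-d}\bigl[\varphi+(1-e^{-a})(e^d-1)\bigr]\le\varphi,
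\end{align*}
where we used $d\le e^d-1$ and~\eqref{eq:phi}. If $d>a$, every nonempty queue discards a packet, so $e^a\,\E[v(\sigma)]=1-e^{-a}\le\varphi$.
\end{IEEEproof}

\subsection{Upper bound on the capacity}

We now prove Theorem~\ref{th:bound}. Fix a protocol. We extend its public history with the announcements of a genie, which the protocol itself ignores. To \emph{disclose} a station means to announce its seed and all its arrivals so far. At the start of every slot, the genie takes three steps.
\begin{enumerate}
\item For each station, it announces whether a packet has been discarded since the previous slot started (since time $0$ for the first slot). If so, it discloses the station.
\item It \emph{inspects} the stations in index order, announcing whether each one transmits. As in~\cite{molle}, it stops at the second transmitter.
\item It announces the outcome. After a success it discloses the sender. After a collision it discloses the two transmitters it has found.
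\end{enumerate}
We call the extended history the \emph{record}. Apart from the independent channel errors, each announcement is a function of the earlier record and of the private data of one station. By induction, the private data of different stations are independent given the record. Future arrivals remain Poisson.

The record assigns one of three states to each station. A disclosed station becomes \emph{tracked} if its queue is nonempty after any delivery in that slot, and \emph{untracked} otherwise. All stations are untracked at time $0$. An untracked station that transmits alone and suffers an error becomes \emph{detected}. There are no other changes of state.

An \emph{episode} begins when a burst finds the queue empty, and ends at the next discard or disclosure of that station. Episodes of a station do not overlap, because a queue empties only by a discard or a delivery. After Step~1, a tracked station has no episode in progress, and a detected station has a nonempty queue. An episode that ends in Step~3 earns a \emph{reward}. The reward is $1$ after a collision, and $1$ minus the jump of $h$ after a success.

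The protocol may postpone the service of a detected station. To account for this, we give such a station, at time $s$, the \emph{credit}
\begin{equation}
U=\sup_{\sigma\ge s}\E[v(\sigma)\mid\text{record}].
\end{equation}
Other stations have $U=0$. The \emph{gain} $G$ of a station in a slot is its reward plus the change of its credit during Steps~2 and~3.

\begin{lemma}
\label{lem:gain}
Condition on the record after Step~1 and on the actions of all other stations. Let $\tau$ be the probability that the station transmits. If it is not inspected, then $G=0$. If it is inspected, then $\E[G]\le\tau$. If all other stations are silent, then also $\E[G]\le\varphi\,(1-\tau)$.
\end{lemma}
\begin{IEEEproof}
The actions of the others determine whether the station is inspected, and they do not affect its conditional law. If it is not inspected, or is tracked, then $G=0$. Consider the remaining cases. Let $s$ be the start of the slot, and let $X$ be the event that the station transmits. For an event $Y$ write
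\begin{equation*}
u(Y)=\sup_{\sigma\ge s}\E[v(\sigma)\mathbf 1_Y],
\end{equation*}
and write $u$ if $Y$ is the sure event.

On $X$, the reward plus the new credit is at most $1$. So $X$ contributes at most $\tau$ to the mean of this sum. If the others are silent, the contribution is also at most
\begin{equation*}
(1-\pe)\,\E[v(s)\mathbf 1_X]+\pe\,u(X)\le u(X).
\end{equation*}

\emph{Detected station.} The old credit is $u$, and the complement $\bar X$ contributes $u(\bar X)\le u$. Hence $\E[G]\le\tau$. Since $e^{-a}\le v\le1$, we have $u\ge u(X)+e^{-a}(1-\tau)$ and $u(\bar X)\le1-\tau$. If the others are silent, \eqref{eq:phi} then gives
\begin{equation*}
\E[G]\le u(X)+u(\bar X)-u\le\varphi\,(1-\tau).
\end{equation*}

\emph{Untracked station.} The old credit and the contribution of $\bar X$ are zero, so $\E[G]\le\tau$. If the others are silent, then $\E[G]\le u(X)\le u$. Let $s_0$ be the time of the last disclosure, or $0$ if there was none. Let $Z$ be the event that no burst arrived in $(s_0,s]$. The station is silent on $Z$, so it suffices to show $u\le\varphi\Pr\{Z\}$.

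Since $s_0$, the record has said about this station only that it was silent in certain slots and has discarded nothing. Call this event $Y$. The conditional law of the station is its law at time $s_0$, denoted by $\Pr_0$, conditioned on $Y$. A station without packets is silent, so $Z\subseteq Y$. Thus we need
\begin{equation}
\label{eq:posterior}
\E_0[v(\sigma)\mathbf 1_Y]\le\varphi\,{\textstyle\Pr_0}\{Z\}=\varphi\,e^{-\lambda(s-s_0)} .
\end{equation}
If $s_0\le s-D$, then $Y$ excludes arrivals in $(s_0,s-D)$. By Lemma~\ref{lem:window}, the left side is at most $e^{-\lambda(s-D-s_0)}e^{-a}\varphi$, which is~\eqref{eq:posterior}. If $s_0>s-D$, restrict the expectation in Lemma~\ref{lem:window} to the event that no burst arrives in $(s-D,s_0]$. This gives $e^{-\lambda(s_0-s+D)}\E_0[v(\sigma)]\le e^{-a}\varphi$, and~\eqref{eq:posterior} follows again.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:bound}]
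Consider one slot, given the record after Step~1. The stations transmit independently with probabilities $\tau_i$. Let $P_0$ and $P_2$ be the probabilities of an idle slot and of a collision. With $x_i=\tau_i/(1-\tau_i)$, we have $P_2=P_0B(x)$.

All stations other than $i$ are silent with probability $P_0/(1-\tau_i)$. Let $\pi_i$ be the probability that $i$ is inspected and some other station transmits. Exactly two transmitters are inspected in a collision, so $\sum_i\pi_i\tau_i=2P_2$. Lemma~\ref{lem:gain} and~\eqref{eq:condition} give
\begin{align}
\sum_i\kappa_i\E[G_i]&\le P_0\sum_i\kappa_i\min(x_i,\varphi_i)+2P_2\max_i\kappa_i\notag\\
&\le\delta P_0+P_2.\label{eq:slot}
\end{align}
The case where some $\tau_i=1$ follows by continuity. In a dedicated slot of station $i$, the other stations have $\tau=0$. With $\kappa_i=\delta/\varphi_i$, Lemma~\ref{lem:gain} bounds the left side by $\delta(1-\tau_i)=\delta P_0$, so the final bound in~\eqref{eq:slot} holds there too.

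Next, credits do not grow on average between slots. The start $s'$ of the next slot is determined by the record. A detected station loses its credit in Step~1 of that slot, except on the event $Y$ that it has discarded nothing. Its mean new credit is $\sup_{\sigma\ge s'}\E[v(\sigma)\mathbf 1_Y]\le U$. Other credits stay zero.

Consider the slots that start in $[0,t]$, whose number is bounded. Let $W(t)$ be the number of collisions among them plus $\delta$ times the number of idle slots. Let $V_i(t)$ be the total reward of station $i$ in them. Credits are nonnegative and start at zero, so summing~\eqref{eq:slot} yields
\begin{equation*}
\E[W(t)]\ge\sum_i\kappa_i\E[V_i(t)].
\end{equation*}
Let $L_i(t)$ be the number of packets that station $i$ has discarded by time $t$. Each discard accounts for at most two unrewarded episodes: one that it ends itself, and one ended by the resulting disclosure in Step~1. At most one episode is unfinished. Hence $V_i\ge N_i-J_i-2L_i-1$, and by Lemma~\ref{lem:balance},
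\begin{equation*}
\E[V_i(t)]\ge\lambda_ie^{-a_i}t-2\E[L_i(t)]-1 .
\end{equation*}

Finally, station $i$ delivers on average at least $\lambda_im_i(t-D_i)-\E[L_i(t)]$ packets in these slots. Its mean number of lone transmissions is larger by the factor $1/(1-\pe)$. The total duration of the slots is at most $t+S$, so
\begin{equation*}
\frac{t+S}{S}\ge\sum_i\frac{\lambda_im_i(t-D_i)-\E[L_i(t)]}{1-\pe}+\E[W(t)].
\end{equation*}
Discarded packets are lost. Dividing by $t$ and letting $t\to\infty$ gives~\eqref{eq:bound}.
\end{IEEEproof}

\subsection{Deadline-driven service periods}
\label{sec:lazy}

We first describe an \emph{ideal schedule} for one flow, in which polls take no time and never fail. Every poll delivers the oldest packet, if there is one. The polls are timed by two rules.
\begin{enumerate}
\item If the queue is nonempty after a poll, the next poll is at the deadline of its oldest packet.
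\item If the queue is empty, initially or after a poll, the next poll is $D$ later. We call such a poll \emph{blind}.
\end{enumerate}
No packet is discarded, and polls of the first kind do not change $h$. So $N(t)-J(t)$ differs by at most $1$ from the sum of $v(s)$ over the blind polls at times $s\le t$.

Each blind poll sees a fresh Poisson interval of length $D$. It is idle with probability $e^{-a}$, and its mean value is $e^{-a}\varphi$ by Lemma~\ref{lem:window}. Apply Wald's identity to the intervals begun by time $t$, and use Lemma~\ref{lem:balance}, whose proof does not depend on slot durations. The mean number of blind polls by time $t$ is then
\begin{equation}
\label{eq:blind}
\lambda t/\varphi+O(1).
\end{equation}
The mean number of deliveries is $\lambda mt+O(1)$. Charge $\delta$ for each idle poll, and an independent geometric number of attempts for each delivery. The mean work by time $t\ge0$ is
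\begin{equation}
\label{eq:work}
M(t)=\gamma t+O(1),\quad\gamma=\lambda\left[\frac m{1-\pe}+\frac{\delta e^{-a}}\varphi\right].
\end{equation}
We put $M(t)=0$ for $t<0$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:capacity}]
\emph{Necessity.} For dedicated protocols, \eqref{eq:region} is the limit of~\eqref{eq:bound}. For general protocols, suppose all $\varphi_i\ge\theta$. We check~\eqref{eq:condition} for $\kappa_i=\delta/\varphi_i$. By~\eqref{eq:theta},
\begin{equation*}
1-2\max_i\kappa_i\ge1-2\delta/\theta=\delta/\theta^2>0.
\end{equation*}
Put $z_i=\min(x_i/\theta,1)$. Then $\kappa_i\min(x_i,\varphi_i)\le\delta z_i$, and $B(x)\ge\theta^2\sum_{i<l}z_iz_l$ by~\eqref{eq:B}. It remains to see that
\begin{equation*}
\sum_iz_i\le1+\sum_{i<l}z_iz_l\quad\text{on }[0,1]^n .
\end{equation*}
Both sides are affine in each variable, so it suffices to check the vertices. At a vertex with $j$ ones, the inequality reads $j\le1+\binom j2$, which is true.

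\emph{Sufficiency.} Let~\eqref{eq:region} be strict. Choose $0<\Delta<\min_cD_c/3$ so small that it stays strict for the deadlines $D_c'=D_c-2\Delta$. Divide time into \emph{rounds} of length $\Delta$, and group them into epochs of $K$ rounds. In each epoch, each flow starts a new ideal schedule with deadline $D'$ at an independent public offset, uniform on $[0,\Theta]$. It ignores packets that arrived before this offset.

The ideal polls that fall in round $k<K$ are executed in round $k+1$, flow after flow and in their own order. To execute a poll, the AP opens a dedicated slot, and the station acts as in its ideal schedule. After an error the slot is repeated. A successful frame carries the time of the next ideal poll, and after an idle slot the AP knows this time by Rule~2. A slot is opened only if at least $S$ remains in the round. If the polls do not fit, the rest of the epoch is abandoned. Every packet that is served is delivered within $D'+2\Delta=D$.

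Averaging over the offset and using~\eqref{eq:work} with deadline $D'$, the mean work of a flow from round $k$ is
\begin{equation*}
\frac1\Theta\int_{(k-1)\Delta}^{k\Delta}\bigl[M(t)-M(t-\Theta)\bigr]dt\le\Delta\bigl(\gamma+O(1/\Theta)\bigr).
\end{equation*}
Fix a large $\Theta$. Then the mean airtime needed in any round is at most $(1-\eta)\Delta$ for some $\eta>0$.

The work of a flow from one round involves at most one idle poll and the packets of an interval of length $D'+\Delta$. Its variance is therefore bounded. There are $O(1/S)$ independent flows, so the needed airtime has variance $O(S)$. By Chebyshev's inequality, an epoch is abandoned with probability $O(KS)$.

If an epoch is not abandoned, only packets from an initial and a final interval of total length at most $\Theta+D$ are lost. Bounding the loss in abandoned epochs by the Cauchy--Schwarz inequality, we get
\begin{equation*}
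\varepsilon_i\le\frac{\Theta+D_i}{K\Delta}+O\bigl(\sqrt{KS}\bigr).
\end{equation*}
With $K=\lceil S^{-1/2}\rceil$, this tends to zero.
\end{IEEEproof}

This protocol reports only one number per frame, the next wake time. By Theorem~\ref{th:capacity}, longer reports do not increase the capacity of dedicated access.

\subsection{Shared service periods}

\begin{IEEEproof}[Proof of Theorem~\ref{th:shared}]
\emph{Part 1.} Let $\kappa$ be the infimum in~\eqref{eq:lower}. Letting $j\to\infty$ shows $\kappa\le\frac12$. We check~\eqref{eq:condition} with all $\kappa_i=\kappa$. Since $B$ is nondecreasing, it suffices to take $x\in[0,\varphi]^n$, where both sides are affine in each variable. At a vertex with $j$ entries equal to $\varphi$, the condition reads $\kappa j\varphi\le\delta+(1-2\kappa)B_j$. This holds by the choice of $\kappa$, and Theorem~\ref{th:bound} gives~\eqref{eq:lower}.

For the other parts, we keep the ideal schedules of Section~\ref{sec:lazy} and change only the execution of blind polls. Since $\Delta<D'$, a blind poll is the first poll of its flow in its round, and the AP knows of it in advance. The AP divides the blind polls of a round into groups of $j$, and executes the fewer than $j$ remaining ones as before. Each group runs a procedure that delivers the oldest packet of every busy member and so shows that the other members are empty. A slot that ends in an error is repeated. Let $W_j$ be the mean time, in units of $S$, that a group spends in idle slots and collisions.

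Given the groups, their members are busy independently, so these times are independent and identically distributed. They have finite variance for both procedures below. The number of blind polls in a round is a sum of independent indicators. Hence the airtime of a round still has variance $O(S)$. By~\eqref{eq:blind}, the estimate of its mean holds with $\delta e^{-a}/\varphi$ replaced by $W_j/(j\varphi)$. Letting $\Delta\to0$, we obtain
\begin{equation}
\label{eq:group}
w^*\le\frac{W_j}{j\varphi}.
\end{equation}

\emph{Part 2.} Let two stations share a slot, and serve them separately after a collision. Then
\begin{equation*}
W_2=\delta e^{-2a}+(1-e^{-a})^2.
\end{equation*}
With $x=e^a-1$, the inequality $W_2<2\delta e^{-a}$ becomes $x^2<2\delta x+\delta$. By~\eqref{eq:theta}, this means $x<\theta$.

\emph{Part 3.} If $\varphi\ge\theta$, then $\varphi^2\ge\delta$, so $j=1$ attains the minimum in~\eqref{eq:omega}. Theorem~\ref{th:capacity} then gives $w^*=e^{-a}\omega$ exactly. Let $\varphi<\theta$. Then $e^{-a}=1-O(\sqrt\delta)$ by~\eqref{eq:phi}. The choice $j=\lceil\sqrt{2\delta}/\varphi\rceil$ shows that $\omega\le\sqrt{2\delta}$.

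Since $B_j\ge\binom j2\varphi^2$, we have $\delta+B_j\ge\omega j\varphi$. Therefore
\begin{equation*}
\frac{\delta+B_j}{j\varphi+2B_j}\ge\frac{\delta+B_j}{j\varphi+2(\delta+B_j)}\ge\frac{\omega}{1+2\omega},
\end{equation*}
and Part~1 gives the required lower bound.

For the upper bound, let the group share one slot, and resolve collisions by $Q$-ary splitting~\cite{mathys} with $Q=\lceil\delta^{-1/2}\rceil+1$. That is, the participants of each collision choose independently and uniformly among $Q$ new slots. Two busy stations share $Q/(Q-1)$ slots on average, and each collision is followed by at most $Q$ idle slots of its own. With $\chi=(1+Q\delta)Q/(Q-1)=1+O(\sqrt\delta)$,
\begin{equation*}
W_j\le\delta+\chi\binom j2(1-e^{-a})^2\le\chi\left[\delta+\binom j2\varphi^2\right].
\end{equation*}
Now~\eqref{eq:group} gives $w^*\le\chi\omega$, which completes the proof.
\end{IEEEproof}

The minimizer in~\eqref{eq:omega} tells how many flows should share an SP when idle slots are short. As $a\to0$, the value $\omega$ tends to $\sqrt{2\delta}$, the classical overhead of carrier sensing~\cite{bertsekas}.

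\subsection{Model limitations}

The following restrictions should be kept in mind.
\begin{itemize}
\item Theorem~\ref{th:bound} holds at every system size, but the matching protocols are analyzed only as $S\to0$. We do not quantify the margin needed when a deadline spans few slots.
\item Reports and downlink control take no airtime beyond $S$ and $\delta S$. Our SPs are not periodic, so they require signaling beyond one fixed R-TWT agreement.
\item Stations without packets do not transmit, and a slot delivers at most one frame. The first assumption matters. For $\delta=1$ and $\pe=0$, two blind polls could share a slot in which one station transmits if it is busy and the other if it is empty. This would waste $2e^{-a}-e^{-2a}$ slots instead of $2e^{-a}$.
\item The protocols in Parts~2 and~3 of Theorem~\ref{th:shared} rely on telling errors from collisions. Theorems~\ref{th:bound} and~\ref{th:capacity} remain true without this ability.
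\item Most packets are served close to their deadlines, so the protocol does not keep the average delay low.
\end{itemize}

\section{Numerical results}
\label{sec:numerical}

\subsection{Performance evaluation}

We evaluate the formulas for the scenario of~\cite{belogaev}: single packets, $1/\lambda=16$\,ms, $S=114.4\,\mu$s and $\pe=0.1$. Table~\ref{tab:results} shows the capacity as a number of flows, $\rho/(\lambda S)$. The dedicated columns come from~\eqref{eq:region}, and the bounds for all protocols come from~\eqref{eq:lower}. An AP that knew all arrivals could serve $125.9$ flows.

\begin{table}[t]
\centering
\caption{\label{tab:results}Asymptotic capacity, in flows.}
\begin{tabular}{|c|c|c|c|c|}
\hline
& \multicolumn{2}{c|}{$\delta=1$} & \multicolumn{2}{c|}{$\delta=1/4$}\\
\cline{2-5}
$D$, ms & Dedicated & Any protocol & Dedicated & Any protocol\\
\hline
5 & 41.4 & $\le95.8$ & 83.4 & $\le101.8$\\
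10 & 74.9 & $\le102.8$ & 107.6 & $\le109.5$\\
20 & 111.2 & $\le113.6$ & 121.9 & 121.9\\
30 & 122.1 & 122.1 & 124.9 & 124.9\\
\hline
\end{tabular}
\end{table}

For $D=20$\,ms and $\delta=1$, the asymptotic capacity of dedicated access is $111$ flows, and no protocol exceeds it by more than $2.3\%$. The periodic schedule of~\cite{belogaev} serves about $40$. These two figures are not strictly comparable, because ours is a limit and $20$\,ms spans only about $175$ slots. The bounds for all protocols do apply at this size. By~\eqref{eq:bound}, allowing a loss ratio of $2\cdot10^{-3}$ raises them by less than $0.4\%$.

For single packets, $\varphi=e^a-a-e^{-a}$ is increasing in $a$. With $\delta=1$, contention cannot help for $a\ge1.402$ and does help for $a\le1.227$. With $\delta=1/4$, the corresponding values are $0.695$ and $0.592$. In this scenario, dedicated access is thus asymptotically optimal for deadlines from $22.5$\,ms in the first case and from $11.2$\,ms in the second.

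\subsection{Discussion and future research directions}

When a flow has more than about one arrival per deadline, our results attribute the poor scalability of R-TWT to its fixed timing. Dedicating the SPs costs nothing asymptotically. The gain comes from serving known packets as late as possible, which keeps the chain of free reports unbroken for longer. Random access becomes useful for sparser flows, whose chains break often.

Three questions remain open. The first is the exact threshold for single-packet arrivals, for which we leave the range from $1.227$ to $1.402$ undecided when $\delta=1$. The second is the capacity below the threshold for fixed $\delta$. As $a\to0$, this approaches the unsolved infinite-population problem~\cite{mosely,tsybakov}. The third is the effect of multi-user transmissions and null frames, which give the AP more ways to discover arrivals.

\section{Conclusion}
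\label{sec:conclusion}

We have found the asymptotic capacity region of adaptive dedicated SPs for independent Poisson flows with deadlines, channel errors and free piggybacked reports. A protocol that carries one wake time per frame attains it. When stations transmit only queued packets and every flow satisfies $\varphi\ge\theta$, no protocol that uses contention does better. For identical flows, we have shown that contention helps when $e^{\lambda D}-1<\theta$, which is the exact threshold if all bursts have at least two packets. For identical flows and short idle slots, we have also found the least overhead, to leading order, for every deadline.

\begin{thebibliography}{13}

\bibitem{belogaev}
A.~Belogaev, X.~Shen, C.~Pan, X.~Jiang, C.~Blondia, and J.~Famaey, ``Dedicated Restricted Target Wake Time for Real-Time Applications in Wi-Fi 7,'' arXiv:2402.15900, 2024.

\bibitem{khorov}
E.~Khorov \emph{et al.}, ``Modeling of Real-Time Multimedia Streaming in Wi-Fi Networks with Periodic Reservations,'' \emph{IEEE Access}, vol.~8, 2020.

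\bibitem{wang}
H.~Wang, B.~Sheng, and X.~Zhang, ``Age-Optimal Target Wake Time: Provably Good Wake Schedules for Energy-Constrained Wi-Fi Status Updating,'' arXiv:2608.21596, 2026.

\bibitem{hou}
I.-H.~Hou, V.~Borkar, and P.~R.~Kumar, ``A Theory of QoS for Wireless,'' in \emph{Proc. IEEE INFOCOM}, 2009.

\bibitem{karol}
M.~J.~Karol, Z.~Liu, and K.~Y.~Eng, ``An Efficient Demand-Assignment Multiple Access Protocol for Wireless Packet (ATM) Networks,'' \emph{Wireless Networks}, vol.~1, 1995.

\bibitem{gallager}
R.~G.~Gallager, ``Basic Limits on Protocol Information in Data Communication Networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~4, 1976.

\bibitem{ouyang}
Y.~Ouyang and D.~Teneketzis, ``A Common Information-Based Multiple Access Protocol Achieving Full Throughput and Linear Delay,'' arXiv:1506.08417, 2015.

\bibitem{mohan}
A.~Mohan, A.~Chattopadhyay, S.~V.~Vatsa, and A.~Kumar, ``A Low-Delay MAC for IoT Applications: Decentralized Optimal Scheduling of Queues without Explicit State Information Sharing,'' arXiv:2105.11213, 2021.

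\bibitem{mosely}
J.~Mosely and P.~A.~Humblet, ``A Class of Efficient Contention Resolution Algorithms for Multiple Access Channels,'' \emph{IEEE Trans. Commun.}, vol.~33, no.~2, 1985.

\bibitem{tsybakov}
B.~S.~Tsybakov and N.~B.~Likhanov, ``Upper Bound on the Capacity of a Random Multiple-Access System,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~3, 1987.

\bibitem{molle}
M.~L.~Molle, ``On the Capacity of Infinite Population Multiple Access Protocols,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~3, 1982.

\bibitem{mathys}
P.~Mathys and P.~Flajolet, ``$Q$-ary Collision Resolution Algorithms in Random-Access Systems with Free or Blocked Channel Access,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~2, 1985.

\bibitem{bertsekas}
D.~Bertsekas and R.~Gallager, \emph{Data Networks}, 2nd~ed. Prentice Hall, 1992.

\end{thebibliography}

\end{document}
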